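# Minimax NNK: Optimal learning rates from polytope interpolation with one fixed kernel

Claude

*Autonomous unpublished manuscript*

**Abstract.** Non negative kernel regression (NNK) predicts the label of a query by projecting it onto the cone of the training features. It reproduces noisy labels exactly, and it was introduced as an inconsistent method that approaches the 1-nearest neighbor rule. We ask how well it can do with the best possible embedding. For every dimension $d$ and Hölder exponent $\alpha\le2$, we construct one infinitely differentiable embedding whose cosine kernel makes NNK attain the minimax rate $N^{-2\alpha/(2\alpha+d)}$. Neither the kernel nor any parameter changes with the sample size $N$. The range $\alpha\le2$ cannot be enlarged. We also show that the customary range normalization, which replaces the cosine by $(1+\cos)/2$, makes NNK inconsistent for every twice differentiable embedding.

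## I. Introduction

An estimator that fits noisy labels can only generalize if it still averages the noise at most unseen points. In a fixed dimension this requires neighborhoods that shrink while containing more and more samples. The two requirements are usually balanced by a parameter that changes with the size of the training set.

Known optimal interpolators work this way. The weighted neighbor rule of Belkin, Hsu and Mitra [2] needs a number of neighbors tuned to $N$. The singular kernel estimators of [3], [4] need a bandwidth, either prescribed or selected from data. The Hilbert kernel estimate [5] has no such parameter, but its excess risk decays only as $1/\log N$ [6]. Minimum norm interpolation with the Laplace kernel is inconsistent in fixed odd dimension [7], and for a large class of fixed kernels it has no polynomial rate [8]. Haas et al. [9] recover optimal rates up to logarithms by using a different kernel for each $N$.

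Shekkizhar and Ortega [1] proposed NNK interpolation as the last layer of a neural network. A projection in feature space selects the neighbors, so their number depends on the data. For kernels with range in $[0,1]$, they state that the limiting risk is at most twice the Bayes risk. They also assert that NNK tends to the 1-nearest neighbor rule and is inconsistent under label noise. Since the embedding in their framework is a design choice, a natural question follows: *is inconsistency a property of NNK, or of the embedding? How fast can NNK learn with an embedding that is fixed once and for all?*

We show that it can learn as fast as any estimator. With one smooth kernel, the projection finds enough neighbors, at the right distance, for every sample size. This improves the constant excess risk of [1] and the logarithmic rate of [6] to the minimax rate, without the sample size dependent choices of [2], [3], [9]. We know of no published result giving a polynomial rate for NNK.

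Sign constraints are known to regularize least squares by promoting sparsity [10], [11]. We use them for the opposite purpose. In our embedding, every nonnegative representation of a typical query must be both spread out and local. These requirements form a sequence of increasing strictness, and the projection meets as many of them as the sample allows.

Finally, we prove that the inconsistency asserted in [1] does hold for the range normalized cosine kernel used in its experiments, whenever the embedding is $C^2$.

## II. Preliminaries and Background

### A. Statistical setup

Let $\Omega=[0,1]^d$. The training pairs $(X_i,Y_i)$, $i\le N$, and the test pair $(X,Y)$ are i.i.d. in $\Omega\times[0,1]$. Put $\eta(x)=\mathbb E(Y\mid X=x)$. The class $\mathcal P_\alpha$ consists of the distributions satisfying the following, for given constants $A$ and $0<\mu_-\le\mu_+$.

1. The law $\mu$ of $X$ has a density between $\mu_-$ and $\mu_+$.
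2. If $\alpha\le1$, then $|\eta(z)-\eta(x)|\le A|z-x|^\alpha$.
3. If $1<\alpha\le2$, then $|\nabla\eta|\le A$ and $|\eta(z)-\eta(x)-\nabla\eta(x)\cdot(z-x)|\le A|z-x|^\alpha$.

The minimax excess risk for this smoothness has order $N^{-\gamma}$ [12], where
$$\gamma=\frac{2\alpha}{2\alpha+d}.$$

### B. Cosine kernels

An embedding is a map $h$ from $\Omega$ to the nonzero vectors of a Hilbert space. Its cosine kernel and its range normalized cosine kernel are
$$\mathcal K_h(x,z)=\frac{\langle h(x),h(z)\rangle}{\|h(x)\|\,\|h(z)\|},\qquad \bar{\mathcal K}_h=\tfrac12(1+\mathcal K_h).$$

### C. Non negative kernel regression

For a kernel with unit norm feature map $\phi$, the normalized NNK estimate of [1] is
$$\theta\in\arg\min_{\theta\ge0}\Big\|\phi(x)-\sum_{i=1}^N\theta_i\phi(X_i)\Big\|^2,\qquad w_i=\frac{\theta_i}{\sum_j\theta_j},\qquad \hat\eta(x)=\sum_iw_iY_i. \tag{1}$$
We write $\hat k$ for the number of nonzero weights. In [1], the candidates are first restricted to $k$ nearest neighbors. We take $k=N$, so the kernel is the only choice to be made. If the minimizer is not unique, ties are broken by a measurable rule that sees only kernel values.

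## III. Polytope Interpolation with a Fixed Kernel

Proofs are in the supplementary material.

### A. An optimal bound for NNK

**Theorem 1.** *For every $d\ge1$ and $\alpha\in(0,2]$ there is a $C^\infty$ embedding $h:\Omega\to\ell^2$, with $\frac12\le\mathcal K_h\le1$, such that NNK with the kernel $\mathcal K_h$ has the following properties for every distribution in $\mathcal P_\alpha$ and every $N$.*

1. *Almost surely, the minimizer in (1) is unique at every query, and $\hat\eta(X_i)=Y_i$ for all $i$.*
2. *For a constant $C=C(d,\alpha,A,\mu_-,\mu_+)$,*
$$\mathbb E[(\hat\eta(X)-\eta(X))^2]\le CN^{-\gamma},\qquad \mathbb E[\max_iw_i(X)]\le CN^{-\gamma}.$$

*Remark 1.* The embedding depends on $d$ and $\alpha$ only. The bound has no logarithmic factor and includes queries near the boundary of $\Omega$.

**Corollary 1.1.** *In the setting of Theorem 1, $\mathbb E[\hat k]\ge N^\gamma/C$. For binary labels, the classifier $\mathbb I(\hat\eta>1/2)$ has excess risk at most $2\sqrt C\,N^{-\alpha/(2\alpha+d)}$.*

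*Remark 2.* Thus NNK need not approach the 1-nearest neighbor rule, even when the kernel is smooth and has range in $[0,1]$.

For the lower bounds we use $d+1$ test problems. In each, $X$ is uniform and $Y$ is Bernoulli, with one of the regression functions
$$\eta_0(z)=\tfrac14+\tfrac{|z|^2}{2d},\qquad \eta_a(z)=\tfrac14+\tfrac{z_a}2\quad(1\le a\le d). \tag{2}$$

**Proposition 1.** *For every kernel and every $N$, NNK has excess risk at least $c_dN^{-4/(4+d)}$ on one of the problems (2).*

*Remark 3.* This is the classical saturation of smoothers with nonnegative weights. It shows that no kernel extends Theorem 1 beyond $\alpha=2$.

### B. The effect of range normalization

**Theorem 2.** *Let $h$ be any $C^2$ embedding, of finite or infinite dimension. For one of the problems (2), NNK with the kernel $\bar{\mathcal K}_h$ satisfies*
$$\liminf_{N\to\infty}\mathbb E[(\hat\eta(X)-\eta(X))^2]>0.$$

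*Remark 4.* This applies in particular to the embedding of Theorem 1. The constant in $\bar{\mathcal K}_h$ penalizes any deviation of $\sum_i\theta_i$ from one. The curvature of the unit sphere then penalizes every distant neighbor. With $\mathcal K_h$, a rescaling of $\theta$ removes that cost.

## IV. The Embedding

The features are arranged in levels. Level $m$ will force the weights to be of size $O(1/k_m)$ and to sit at distance $O(b_m)$ from the query, where
$$b_m=2^{-m},\qquad k_m=2^{2\alpha m},\qquad N_m=k_mb_m^{-d}.$$
A typical query will be able to meet this demand with $O(N_m)$ samples. Note that $k_m=N_m^\gamma$. We also fix
$$\beta=\frac{1+\gamma}2,\qquad \kappa=1-\frac\gamma\beta,\qquad B=\frac{4(2\alpha+d)}\kappa>\frac1{1-\beta}.$$

### A. Colors, tags and ranks

Let
$$D_m=2^{\lceil(2\alpha+1/2)m\rceil},\qquad T_m=2^{\lceil(2\alpha+3/4)m\rceil},\qquad n_m=D_m+2d+1.$$
Levels start at a factorial $m_0$, so large that $T_m\le2^{m^2}$ for $m\ge m_0$ and $\sum_{m\ge m_0}n_m/T_m\le\frac12$.

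Split the binary digits of $z_1$ in positions $m^3+1,\dots,m^3+3m^2$ into three blocks of length $m^2$. All blocks of all levels are disjoint.

- The first $\log_2D_m$ digits of the first block give the *color* $\mathrm{col}_m(z)\in\{1,\dots,D_m\}$.
- The first $\log_2T_m$ digits of the second give $\mathrm{tag}_m(z)\in\{1,\dots,T_m\}$. We call $z$ *tagged at level $m$* if $\mathrm{tag}_m(z)\le n_m$.
- The *rank* $t_m(z)$ is the position of the first 1 in the third block, or $m^2+1$ if there is none.

Many levels share one rank. Put $\tau_m=t_{m^*}$, where $m^*$ is the largest factorial not exceeding $m$.

### B. The constraints

Level $m$ has $n_m$ nonnegative base functions $G$:

- the *color functions* $k_m\mathbb I(\mathrm{col}_m(z)=c)$, for $c\le D_m$;
- the *moment functions* $z_a/b_m^2$ and $(1-z_a)/b_m^2$, for $a\le d$, and $|z|^2/b_m^2$.

The moment functions are the paraboloid lifting familiar from Delaunay triangulations [13]. Number all base functions $G_1,G_2,\dots$ in order of level. If $G_j$ is the $\iota(j)$-th function of level $m$, set
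$$\tilde g_j(z)=G_j(z)+\frac1{\tau_m(z)}+2^{m^2\tau_m(z)}\,\mathbb I(\mathrm{tag}_m(z)=\iota(j)). \tag{3}$$

A query must reproduce its own value of this feature as an average over samples. The first term limits the weights it can use. The second gives it some room if it uses samples of higher rank. The third lets it fill any unused room with a very small weight on a tagged sample.

### C. Releasing old levels

Shrinking neighborhoods eventually contain no points of higher rank, so each level must eventually be released. We do this with small regions where its features are very large or very negative. These regions matter only once a sample falls in them.

Let $o$ be the center of $\Omega$, and put
$$o_i=o+\tfrac14i^{-B}e_1,\qquad \rho_i=\tfrac1{100}(i+1)^{-B-1},\qquad P=\{o,o_1,o_2,\dots\}.$$
Each $o_i$ is at distance at least $25\rho_i$ from the rest of $P$. The balls $\mathbb B(o_i,12\rho_i)$ are disjoint and lie in $(\frac18,\frac78)^d$. Write $r(z)=\min\{1,\mathrm{dist}(z,P)\}$.

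Fix a smooth nonincreasing $\chi$, equal to 1 on $[0,1]$ and to 0 on $[2,\infty)$. Define the bumps
$$s_i(z)=e^{1-v^2}\chi(v),\qquad v=|z-o_i|/\rho_i .$$

Choose a smooth $\zeta_m:\Omega\to[0,1]$ that vanishes near $P$ and near the hyperplanes $z_1\in2^{-(m+1)^3}\mathbb Z$, and equals 1 outside a set $Z_m$ of volume at most $2^{-m^2}$. For $j$ of level $m$, the function $g_j=\zeta_m\tilde g_j$ is smooth and vanishes near $P$. So there is $R_j\ge1$ with
$$\max\{|g_j(z)|,\|\nabla^2g_j(z)\|\}\le2^{-j}R_j\,r(z)^2/8\qquad(z\in\Omega). \tag{4}$$
The $j$-th feature is
$$f_j=g_j+R_j(s_{2j-1}-s_{2j}).$$

### D. Ordering the levels

Let $F_m$ be the vector of features of level $m$. Starting from $\epsilon_{m_0-1}=1$, choose $\epsilon_m>0$ with $\epsilon_m\max\{1,\|F_m\|_{C^m}\}\le4^{-m}\epsilon_{m-1}$. Define
$$h=(1,\ \epsilon_{m_0}F_{m_0},\ \epsilon_{m_0+1}F_{m_0+1},\ \dots).$$
Then $h$ is $C^\infty$, the $\epsilon_m$ decrease, $\epsilon_m\le b_m^2$, and
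$$\sum_{m>\ell}\epsilon_m\sup\|F_m\|\le\epsilon_\ell/4. \tag{5}$$
In particular $h$ stays within $1/4$ of $(1,0,0,\dots)$, so $\mathcal K_h\ge\frac12$.

## V. Discussion and Future Work

With a suitable embedding, the NNK projection performs the bias and variance trade-off at every sample size. The result is an existence theorem and we report no experiments. The kernel stores a whole schedule of scales, at amplitudes far below floating point precision, and we do not claim that training produces anything like it.

Three questions remain open.

- Can a translation invariant kernel give NNK a polynomial rate?
- Theorem 2 needs a $C^2$ embedding. What is the best rate for $\bar{\mathcal K}_h$ when $h$ is only continuous?
- Features after a ReLU are nonnegative, so their plain cosine already lies in $[0,1]$. Does omitting the range normalization help in trained networks?

## References

[1] S. Shekkizhar and A. Ortega, "DeepNNK: Explaining deep models and their generalization using polytope interpolation," arXiv:2007.10505.

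[2] M. Belkin, D. Hsu and P. Mitra, "Overfitting or perfect fitting? Risk bounds for classification and regression rules that interpolate," NeurIPS, 2018.

[3] M. Belkin, A. Rakhlin and A. Tsybakov, "Does data interpolation contradict statistical optimality?" AISTATS, 2019.

[4] J. Chhor, S. Sigalla and A. Tsybakov, "Benign overfitting and adaptive nonparametric regression," arXiv:2206.13347.

[5] L. Devroye, L. Györfi and A. Krzyżak, "The Hilbert kernel regression estimate," J. Multivariate Anal., 1998.

[6] P. Mitra and C. Sire, "AI without networks," arXiv:2106.03354.

[7] A. Rakhlin and X. Zhai, "Consistency of interpolation with Laplace kernels is a high-dimensional phenomenon," COLT, 2019.

[8] Y. Li, H. Zhang and Q. Lin, "Kernel interpolation generalizes poorly," arXiv:2303.15809.

[9] M. Haas, D. Holzmüller, U. von Luxburg and I. Steinwart, "Mind the spikes: Benign overfitting of kernels and neural networks in fixed dimension," NeurIPS, 2023.

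[10] M. Slawski and M. Hein, "Non-negative least squares for high-dimensional linear models: consistency and sparse recovery without regularization," arXiv:1205.0953.

[11] N. Meinshausen, "Sign-constrained least squares estimation for high-dimensional regression," arXiv:1202.0889.

[12] C. Stone, "Optimal global rates of convergence for nonparametric regression," Ann. Statist., 1982.

[13] H. Edelsbrunner and R. Seidel, "Voronoi diagrams and arrangements," Discrete Comput. Geom., 1986.

## Supplementary Material

### A. Proof of Theorem 1, part 1

Fix $N$. As $m\to\infty$, with probability tending to one, the samples have distinct colors at level $m$, are untagged at that level, and avoid $Z_m$ and the bumps of that level. Once $D_m>N$, some color is unused. Subtract its feature from the feature for the color of $X_i$. The difference equals $k_m$ at $X_i$ and 0 at every other sample.

Hence the $h(X_i)$ are almost surely linearly independent. The objective in (1) is then strictly convex, and at $x=X_i$ its minimizer is the $i$-th unit vector. ∎

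### B. Proof of Theorem 1, part 2

Constants $c,C$ depend only on $d,\alpha,A,\mu_\pm$. Since $\mathcal K_h>0$, the minimizer $\theta$ is nonzero and $\hat\eta\in[0,1]$. Both quantities to be bounded are at most 1, so we assume throughout that $N$ exceeds a sufficiently large constant.

Define $L$ by $N_L\le N<N_{L+1}$, so that $L\asymp\log N$. Put
$$Q=20(B+1)/\kappa,\qquad M=\lceil4Q(2\alpha+d)\rceil\ge B.$$
Let $L^{**}<L^*$ be the two largest factorials not exceeding $L$. For large $N$ we have $L^{2/3}\le L^{**}\le L/Q$. Thus each $\tau_m$ with $L/Q\le m\le L$ is one of the *two ranks* $t_{L^*},t_{L^{**}}$.

The two ranks, and the colors and tags of levels $m\ge L/Q$, use disjoint digits beyond position $L^2$. These digits are independent and uniform on each dyadic cube of side $2^{-L^2}$. So if an event $\mathcal E$ defined by them has Lebesgue probability $\pi$, and $V\subset\Omega$ is a box with sides at least $N^{-4}$, then
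$$\tfrac12\mu_-\pi|V|\le\mu(V\cap\mathcal E)\le2\mu_+\pi|V|. \tag{6}$$

For a query $x$ whose two ranks are $t,t'$, put
$$\nu=(t+t')^{-2},\qquad \omega_a=\min\{x_a,1-x_a\},\qquad q_0=r(x)^d\prod_a\omega_a,\qquad q=2^{-t-t'}\nu^{d+1}q_0 .$$
Call $x$ *regular* if $q\ge N^{\kappa-1}$, if $x\notin Z_m$ for all $m\ge L/Q$, and if $x$ is tagged at fewer than $M$ levels $m\ge L/Q$.

**Lemma 1.** *The irregular queries have volume at most $CN^{-\gamma}$, and $\int_{\mathrm{regular}}q^{-\gamma}\,dx\le C$.*

*Proof.* The set $\{r<u\}$ is covered by $O(u^{-1/B})$ balls of radius $2u$, so it has volume $O(u^{d-1/B})$. Since $d-1/B>d\beta$, the function $r^{-d\beta}$ is integrable. So is $\prod_a\omega_a^{-\beta}$. Their singular sets are a positive distance apart, hence $\int q_0^{-\beta}<\infty$.

The function $q_0$ is Lipschitz. It therefore varies by at most a factor 2 on each dyadic cube of side $2^{-L^2}$ that meets $\{q_0\ge1/N\}$. Integrating over the ranks on each such cube gives
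$$\int_{q_0\ge1/N}q^{-\beta}\le C\int q_0^{-\beta}\cdot\sum_{t,t'\ge1}2^{-(1-\beta)(t+t')}(t+t')^{2d+2}\le C.$$
This proves the second claim, because $q\le1$ and $\gamma<\beta$.

By Markov's inequality and $(1-\kappa)\beta=\gamma$, the set $\{q<N^{\kappa-1}\}$ has volume at most $CN^{-\beta}+CN^{-\gamma}$. The sets $Z_m$, $m\ge L/Q$, have total volume $O(1/N)$. The points tagged at $M$ or more of these levels have volume at most
$$\Big(\sum_{m\ge L/Q}n_m/T_m\Big)^M\le C2^{-LM/(4Q)}\le C/N.\qquad∎$$

**The scale of a query.** Fix a regular $x$ and write $r=r(x)$. We use a constant $c_1\in(0,1)$, depending only on $d$ and chosen in Lemma 3, and then a constant $C_1\ge1$ chosen in Lemma 2. Let $\ell$ be the largest level with $N_\ell\le Nq/C_1$, and put $b=b_\ell$. Then
$$N_\ell\ge cNq\ge cN^\kappa,\qquad \kappa L/2\le\ell\le L,\qquad 2^{-B\ell/2}\le CN^{-2}. \tag{7}$$
Also $r,b,\omega_a\ge1/N$ and $t+t'\le\log_2N$. There are at most $T_\ell/2\le N$ features of level at most $\ell$.

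Call levels $m<L/Q$ *old* and levels $L/Q\le m\le\ell$ *active*, and likewise their features. An old feature has $j\le C2^{5L/Q}$, so
$$\rho_{2j}\ge c2^{-\kappa L/4}\ge b. \tag{8}$$

The query lies in the support of at most one bump. Hence the active levels $\ell-2M<m\le\ell$ contain a set $\mathcal M$ of $M$ levels at which $x$ is untagged and whose bumps vanish at $x$.

Put $\Delta=c_1\nu rb$. Consider the axis-parallel grid with a vertex at $x$ and side lengths $\Delta\omega_a/\sqrt d$. From now on a *box* is a cell of this grid contained in $\Omega$. Cells have diameter at most $\Delta/2$ and sides at least $N^{-4}$. All $2^d$ cells at $x$ are boxes.

A point is *eligible* if each of its two ranks exceeds the corresponding rank of $x$. For such a point $z$,
$$1/\tau_m(z)\le1/\tau_m(x)-\nu\quad\text{at every active level.} \tag{9}$$
Let $I_V$ be the set of samples in the box $V$ that are eligible and are untagged at all active levels.

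**Lemma 2.** *If $C_1$ is large enough, the following hold with probability at least $1-C/N$.*

- *(a) No sample lies in $Z_m$ for an active $m$.*
- *(b) For every box $V$, the set $I_V$ is nonempty. At each active level $m$, each color occupies at most a fraction $\nu/(4k_m)$ of $I_V$.*
- *(c) For every active $j$, some eligible sample in $[0,\frac18]^d$ has tag $\iota(j)$ at the level of $j$ and is untagged at all other active levels.*
- *(d) Every sample avoids the bumps of the levels in $\mathcal M$, and differs in color from $x$ at some level in $\mathcal M$.*

*Proof.* Part (a) is a union bound.

For (b), both rank blocks have length at least $L^{4/3}>\log_2N$, so eligibility has Lebesgue probability $2^{-t-t'}$. Independently, being untagged at all active levels has probability at least $\frac12$. Put $n=N|V|2^{-t-t'}$. Then
$$n\nu=(c_1/\sqrt d)^dNq\,b^d\ge(c_1/\sqrt d)^dC_1k_\ell .$$
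In particular $n\ge N^c$. By (6) and Chernoff's bound, $|I_V|\ge\mu_-n/8$ except with probability $e^{-cn}$.

The number of members of $I_V$ with a given color at level $m$ is binomial, with mean at most $2\mu_+n/D_m$. It reaches $u=\mu_-n\nu/(32k_m)$ with probability at most
$$\Big(\frac{2e\mu_+n}{D_mu}\Big)^u\le\big(C2^{-m/2}/\nu\big)^u\le2^{-Lu/(4Q)}.$$
Here $u\ge\mu_-(c_1/\sqrt d)^dC_1/32$. There are at most $N^{4d+1}$ choices of box, level and color, so a large $C_1$ gives (b).

For (c), by (6) the expected number of suitable samples is at least $cNq/T_\ell\ge c2^{\ell/4}$. The probability of failure for some $j$ is at most $N\exp(-c2^{\ell/4})$.

For (d), the bumps of level $m>m_0$ have indices above $n_{m-1}\ge2^{(m-1)/2}$, so their supports have total volume at most $C2^{-Bm/2}$. A given sample agrees in color with $x$ at all levels of $\mathcal M$ with probability at most $C2^{-M\ell/2}$. By (7), both are $O(N^{-2})$ for the levels in $\mathcal M$. A union bound over the samples completes the proof. ∎

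**Lemma 3.** *On the event of Lemma 2 there is a probability vector $v$ with $\sum_iv_if_j(X_i)=f_j(x)$ for every feature of level at most $\ell$.*

*Proof.* Suppose not. By separation, some combination $\Phi=\sum_j\lambda_jf_j$ of these features satisfies
$$\Phi(X_i)>\Phi(x)\quad\text{for all }i. \tag{10}$$
Write $\Phi=\sum_{j\text{ active}}\lambda_jg_j+\Theta$, where
$$\Theta=\Psi+\Sigma,\qquad \Psi=\sum_{j\text{ old}}\lambda_jg_j,\qquad \Sigma=\sum_j\lambda_jR_j(s_{2j-1}-s_{2j}).$$

*Step 1: the function $\Theta$.* Let $U$ be the maximum of $|\lambda_j|R_j$ over the features with $\rho_{2j}\ge\Delta$. By (8), these include all old features. So (4) gives
$$|\Psi(z)|,\ \|\nabla^2\Psi(z)\|\le Ur(z)^2/8 .$$

If $x\in\mathbb B(o_{i_0},4\rho_{i_0})$ for some $i_0$, then $r=|x-o_{i_0}|$, and we put $\xi=\min\{1,r/\rho_{i_0}\}$. In this case only $s_{i_0}$ can be nonzero on $\mathbb B(x,r/2)$. Its coefficient in $\Sigma$ is at most $U$ in absolute value, because the feature $j$ containing it has $\rho_{2j}\ge2^{-B-3}r\ge\Delta$. Also $1/\rho_{i_0}\le4\xi/r$.

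If there is no such $i_0$, put $\xi=1$. Then all bumps vanish on $\mathbb B(x,r/2)$.

In both cases $r\le\xi$ and $|\Sigma(x)|\le eU$, and for a constant $C_2=C_2(d)$,
$$\|\nabla^2\Theta\|\le C_2U\xi^2/r^2\quad\text{on }\mathbb B(x,r/2)\cap\Omega. \tag{11}$$

We claim that there is a box $V_1$ with
$$\Theta-\Theta(x)\le-U\xi^2/8\quad\text{on }V_1. \tag{12}$$

Suppose first that $\Sigma(x)\ge-U/2$. Some bump $s_i$ with $\rho_i\ge\Delta$ has coefficient $-U$. On a box containing $o_i$ we have $s_i\ge1$, so $\Sigma\le-U$. Since $|\Psi|\le U/8$, we get $\Theta-\Theta(x)\le-U/4$ there.

Suppose instead that $\Sigma(x)<-U/2$. Then $i_0$ exists and its bump has a negative coefficient. A box containing $o_{i_0}$ lies in $\mathbb B(o_{i_0},r/2)$, where $s_{i_0}\ge(1+\frac34\xi^2)s_{i_0}(x)$. Thus $\Sigma-\Sigma(x)\le-\frac38U\xi^2$ on this box. Both on the box and at $x$ we have $|\Psi|\le U\xi^2/8$. This proves (12).

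*Step 2: averaging over boxes.* With $\lambda_j^\pm\ge0$ denoting positive and negative parts, put
$$\Lambda=\sum_{j\text{ active}}\lambda_j^+,\qquad W=\sum_{j\text{ active}}\lambda_j^-g_j(x),\qquad \Pi=\sum_{j\text{ active moment}}\lambda_j^+G_j .$$
The quadratic $\Pi$ satisfies $0\le\Pi\le d\Lambda/b^2$ on $\Omega$ and $\|\nabla^2\Pi\|\le2\Lambda/b^2$.

For active $j$ we have $g_j=\tilde g_j$ at $x$ and at all samples. By (3), (9) and Lemma 2(b), the average of $g_j-g_j(x)$ over $I_V$ is at most $\nu/4-\nu$ for a color feature. For a moment feature it is at most the average of $G_j-G_j(x)$, minus $\nu$. Since $g_j\ge0$, the negative coefficients contribute at most $W$. Averaging (10) over $I_V$ therefore gives, for every box $V$,
$$\tfrac34\nu\Lambda<\sup_V\big[(\Theta+\Pi)-(\Theta+\Pi)(x)\big]+W. \tag{13}$$

Taking $V=V_1$ and using (12),
$$U\xi^2\le8(d\Lambda/b^2+W). \tag{14}$$
Next take a box at $x$ on which $\nabla(\Theta+\Pi)(x)\cdot(z-x)\le0$. One of the $2^d$ boxes at $x$ has this property. By Taylor's theorem, (11) and (14),
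$$\tfrac34\nu\Lambda<\Delta^2\Big(\frac{C_2U\xi^2}{r^2}+\frac{2\Lambda}{b^2}\Big)+W\le c_1^2(8dC_2+2)\nu\Lambda+(8c_1^2C_2+1)W .$$
Choose $c_1$ so that $c_1^2(8dC_2+2)\le\frac14$. Then $\nu\Lambda<4W$. Together with (14), this yields
$$W>0,\qquad \Lambda\le NW,\qquad U\le N^5W. \tag{15}$$

*Step 3: a tagged sample.* Some active $j$, say of level $m$, has $\lambda_j^-g_j(x)\ge W/N$. Let $z$ be the sample that Lemma 2(c) provides for $j$.

All active base functions are at most $dN^2$. Hence $g_{j'}(z)\le N^3$ for active $j'\ne j$, and $g_j(x)\le N^32^{m^2\tau_m(x)}$. Since $\tau_m(z)\ge\tau_m(x)+1$, we get $g_j(z)\ge2^{m^2}N^{-3}g_j(x)$. Finally, $\Sigma(z)=0$, so $\Theta(z)-\Theta(x)\le3U$. Therefore
$$\Phi(z)-\Phi(x)\le-2^{m^2}N^{-4}W+N^3\Lambda+W+3U .$$
As $m\ge L/Q\ge c\log N$, the number $2^{m^2}$ exceeds every fixed power of $N$ for large $N$. By (15) the right side is negative, contradicting (10). ∎

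**Lemma 4.** *On the event of Lemma 2, the NNK weights at $x$ satisfy*
$$\max_iw_i\le C/k_\ell,\qquad \Big|\sum_iw_i(X_i-x)\Big|+\sum_iw_i|X_i-x|^2\le Cb^2 .$$

*Proof.* The numbers $v_i=\theta_i\|h(x)\|/\|h(X_i)\|$ minimize $\|h(x)-\sum_iv_ih(X_i)\|$ over $v\ge0$. By Lemma 3 and (5), the minimum is at most $\epsilon_\ell$. Reading off coordinates, for all features of level at most $\ell$,
$$\Big|\sum_iv_i-1\Big|\le b^2,\qquad \sum_iv_if_j(X_i)\le f_j(x)+1 .$$

If the level of $j$ is in $\mathcal M$, then $f_j(x)\le G_j(x)+1$. By Lemma 2(a) and (d), also $f_j(X_i)\ge G_j(X_i)$ for every $i$. Since $v\ge0$,
$$\sum_iv_iG_j(X_i)\le G_j(x)+2. \tag{16}$$

Given $i$, choose $m\in\mathcal M$ at which $X_i$ and $x$ differ in color. Applying (16) to the color of $X_i$ gives $v_i\le2/k_m\le C/k_\ell$.

Applying (16) to the two linear moment functions of each coordinate gives $|\sum_iv_i(X_i-x)|\le Cb^2$. The quadratic one gives $\sum_iv_i(|X_i|^2-|x|^2)\le Cb^2$. Hence
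$$\sum_iv_i|X_i-x|^2=\sum_iv_i(|X_i|^2-|x|^2)-2x\cdot\sum_iv_i(X_i-x)\le Cb^2 .$$

The ratio $\|h(X_i)\|/\|h(x)\|$ lies in $[\frac12,2]$ and equals $1+O(|X_i-x|)$. So the three bounds pass from $v$ to $\theta$. They pass to $w$ because $\sum_i\theta_i\ge\frac14$. ∎

**Conclusion of the proof.** Condition on the inputs. On the event of Lemma 2, the variance of $\hat\eta(x)$ is at most $\sum_iw_i^2\le C/k_\ell$. By Jensen's inequality, its bias is at most
$$A\Big|\sum_iw_i(X_i-x)\Big|+A\Big(\sum_iw_i|X_i-x|^2\Big)^{\alpha/2}\le Cb^\alpha=Ck_\ell^{-1/2}.$$
By (7), $k_\ell\ge c(Nq)^\gamma$. So at a regular query, the mean squared error and the expected largest weight are both at most $C(Nq)^{-\gamma}+C/N$. At any other query they are at most 1. Integrating with Lemma 1 proves both bounds. ∎

### C. Proof of Corollary 1.1

We have $\max_iw_i\ge1/\hat k$, so Jensen's inequality gives $\mathbb E[\hat k]\ge1/\mathbb E[\max_iw_i]\ge N^\gamma/C$. The excess risk of a plug-in classifier is at most $2\mathbb E|\hat\eta(X)-\eta(X)|$, and the Cauchy–Schwarz inequality gives the second claim. ∎

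### D. Proof of Proposition 1

Let $R$ be the largest excess risk among the problems (2). The weights are the same in all of them. Label variances are at least $3/16$, so $R\ge\frac3{16}\mathbb E\sum_iw_i^2$.

The quantity $S=\sum_iw_i|X_i-X|^2$ is a linear combination, with bounded coefficients, of the conditional biases in the $d+1$ problems. Hence $\mathbb E S^2\le CR$. By Markov's inequality, with probability at least $\frac34$, half of the weight lies within distance $CR^{1/4}$ of $X$. With probability at least $\frac34$, that ball holds at most $CNR^{d/4}$ samples.

When both occur, the Cauchy–Schwarz inequality gives $\sum_iw_i^2\ge c/(NR^{d/4})$. Thus $R^{1+d/4}\ge c/N$, with constants depending only on $d$. ∎

### E. Proof of Theorem 2

Here constants may depend on $h$. Put $\mathbf u=h/\|h\|$, so that $\phi=(1,\mathbf u)/\sqrt2$. Let $\varrho$ be the largest rank of the derivative $D\mathbf u$ in the interior of $\Omega$, attained at $x_0$. Let $\mathbf T$ be the orthogonal projection onto the range of $D\mathbf u(x_0)$, identified with $\mathbb R^\varrho$. Near $x_0$, the derivative of $\mathbf{Tu}$ has rank $\varrho$, and so has the same null space as $D\mathbf u$.

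*Case $\varrho<d$.* The map $\mathbf{Tu}$, together with $d-\varrho$ suitable coordinates $z_a$, is a chart from a neighborhood of $x_0$ onto a cube. We may assume that its Jacobian is bounded above and below. In this chart $\mathbf u$, and therefore $\hat\eta$, does not depend on the added coordinates. For such a coordinate, $\eta_a$ has slope $\frac12$. The integrated squared error for $\eta_a$ is thus bounded below by a positive constant, whatever the training data.

*Case $\varrho=d$.* Now $\mathbf{Tu}$ is a diffeomorphism near $x_0$. The law of $\mathbf{Tu}(X)$ is a finite measure on $\mathbb R^d$, so its Hardy–Littlewood maximal function is finite almost everywhere. Hence for almost every $x$ near $x_0$ there is $C_x<\infty$ with
$$\mathbb P(\|\mathbf u(X)-\mathbf u(x)\|\le\delta)\le C_x\delta^d\quad\text{for all }\delta>0. \tag{17}$$

Fix such an $x$. For a large $C$ and all large $N$, with probability at least $\frac34$, each of the $2^d$ axis-parallel cubes of side $CN^{-1/d}$ with vertex $x$ contains a sample. Then $x$ is a convex combination of these samples. Using its coefficients in (1), Taylor's theorem shows that the optimal residual norm $\varepsilon$ is at most $CN^{-2/d}$.

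In particular $\sum_i\theta_i\ge\frac12$. Since $\|\mathbf u\|=1$,
$$\sum_i\theta_i\|\mathbf u(X_i)-\mathbf u(x)\|^2=2\Big(\sum_i\theta_i-1\Big)+2\Big\langle\mathbf u(x),\mathbf u(x)-\sum_i\theta_i\mathbf u(X_i)\Big\rangle\le4\varepsilon .$$
So half of the normalized weight lies on samples with $\|\mathbf u(X_i)-\mathbf u(x)\|\le CN^{-1/d}$. By (17) and Markov's inequality, with probability at least $\frac34$ there are at most $CC_x$ such samples.

Thus $\sum_iw_i^2\ge c/C_x$ with probability at least $\frac12$. For every problem in (2), the mean squared error at $x$ then has lower limit at least $c/C_x>0$. Fatou's lemma, applied over a neighborhood of $x_0$, completes the proof. ∎
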